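\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\prev}{prev}
\DeclareMathOperator{\prof}{prof}

\title{\large No Compact Linear Formulation of Empirical Entropy Has a Constant Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In multi-type sensor placement, one maximizes the empirical entropy of $t$ observations by placing sensors of $k$ types at $n$ locations. Yu and K\"u\c{c}\"ukyavuz model this objective with exponentially many $k$-submodular inequalities. We ask whether a small linear system can replace them. We give a compact exact mixed-integer formulation whose relaxation has gap $O(\log t)$ relative to the concave envelope. Our main result is that no compact formulation has a constant gap in the worst case. For every fixed $k$ and $\alpha$, we construct binary data sets with $t\le n$ on which the $k$-submodular inequalities have gap at most $e/(e-1)$, while every linear relaxation with gap at most $\alpha$ needs $n^{\Omega(\sqrt{\log n/\log\log n})}$ inequalities. The bound is unconditional and allows arbitrary auxiliary variables. It is witnessed by a single knapsack constraint chosen after the formulation. Conversely, for every fixed $\epsilon>0$, every data set admits a formulation of size $(nkt)^{O(\log t\log\log t)}$ with gap at most $(1+\epsilon)e/(e-1)$. Thus quasi-polynomial size is necessary and sufficient for a constant gap.
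\end{abstract}

\section{Introduction}
\label{sect:intro}
Exact methods for submodular maximization commonly describe the hypograph of the objective by linear inequalities. Nemhauser and Wolsey \cite{NW81} give such a description, with one inequality for each subset of the ground set. Calinescu et al.\ \cite{CCPV07} show that, for a normalized monotone function, these inequalities overestimate the concave envelope by a factor of at most $e/(e-1)$. Yu and K\"u\c{c}\"ukyavuz \cite{YK21} extend the description to the $k$-submodular functions of Huber and Kolmogorov \cite{HK12}, and use it in a delayed constraint generation algorithm that accepts arbitrary linear side constraints (see also \cite{KY23}). They test the algorithm on a sensor placement problem for which they report that no compact mixed-integer linear formulation is available.

The theory of extended formulations, which begins with Yannakakis \cite{Y91}, studies when auxiliary variables can shorten a large linear system. Braun et al.\ \cite{BFPS15} adapt the theory to approximate formulations. Chan et al.\ \cite{CLRS16} and Kothari et al.\ \cite{KMR17} prove lower bounds for constraint satisfaction problems. Rothvo{\ss} \cite{R13} shows by counting that some matroid polytopes need formulations of exponential size, and a recent preprint \cite{BI26} derives lower bounds for explicit matroids from bounded independence. On the positive side, Eisenbrand et al.\ \cite{EFRW26} construct extended formulations that approximate the Gomory closure of a packing problem. There is also a large literature on convex relaxations for Gaussian entropy, which is a log-determinant \cite{KLQ95,FL25}.

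These results do not settle the case of empirical entropy. Here the observations are listed in the input, so a compact formulation may have size polynomial in their number. The usual representation of a linear matroid of rank $r$ by an entropy function already lists at least $2^r$ observations. We are not aware of an earlier result that excludes compact formulations of empirical entropy for every constant gap, or that attains a constant gap in quasi-polynomial size.

\subsection{Multi-type sensor placement}
We use the model of Ohsaka and Yoshida \cite{OY15} and Yu and K\"u\c{c}\"ukyavuz \cite{YK21}. There are $n$ locations and $k$ types of sensors, and each location holds at most one sensor. A data set records, at each of $t$ times, the discrete reading of every type of sensor at every location. The value of a placement is the entropy of its joint reading at a uniformly random time.

As in \cite{YK21}, the linear system for the objective is built from the data, and side constraints are appended to it. Its \emph{gap} is the largest factor by which its continuous relaxation exceeds the concave envelope of the objective. For a lower bound on size, it matters that the system is chosen before the side constraints. Otherwise, one inequality could simply state the optimal value.

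\subsection{Our contributions}
We first observe that a compact exact formulation exists. It has $O(nk+t^3)$ inequalities, no additional integer variables, and gap at most $4\ln t$ (Proposition \ref{prop:compact}). The question is therefore how strong a small formulation can be.

Our main result (Theorem \ref{thm:lower}) shows that, for fixed $k$, any constant gap requires size $n^{\Omega(\sqrt{\log n/\log\log n})}$ on certain explicit binary data sets with $t\le n$. In the worst case, formulations of polynomial size have gap $\Omega((\log n/\log\log n)^{1/9})$ (Corollary \ref{cor:poly}). On the same data sets, the $k$-submodular inequalities have gap at most $e/(e-1)$. No compact linear system can therefore match these inequalities, even up to a large constant factor. The weakness appears as an ordinary integrality gap under one knapsack constraint. We do not claim it for the per-type cardinality constraints in the experiments of \cite{YK21}.

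We also show that the lower bound cannot be raised beyond quasi-polynomial. For fixed $\epsilon>0$, there is a formulation of size $(nkt)^{O(\log t\log\log t)}$ that implies all monotone $k$-submodular inequalities up to a factor $1+\epsilon$ and has gap at most $(1+\epsilon)e/(e-1)$ (Theorem \ref{thm:upper}). This is an existence result; we do not bound the time needed to write the formulation down. For fixed $k$ and any constant gap above $e/(e-1)$, the worst-case size in terms of the input length $m=nkt$ thus lies between $\exp((\log m)^{3/2-o(1)})$, for infinitely many $m$, and $\exp((\log m)^{2+o(1)})$.

\subsection{Outline}
Section \ref{sect:prelim} fixes the notation and recalls known facts. Section \ref{sect:compact} presents the compact formulation. We prove the lower bound in Section \ref{sect:lower} and the quasi-polynomial upper bound in Section \ref{sect:upper}. Section \ref{sect:conclusion} lists the questions that remain.

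\section{Preliminaries}
\label{sect:prelim}
Let $J=\{1,\dots,n\}\times\{1,\dots,k\}$ be the set of \emph{sensors}. A data set $\Omega$ consists of $t\ge3$ indexed observations, and $a_j$ is the reading of sensor $j$ in observation $a$. Every $X\subseteq J$ partitions $\Omega$ into \emph{cells}, where two observations share a cell if they agree on $X$. Let $m_X(a)$ be the size of the cell of $a$. The empirical entropy is
\[
f(X)=\frac1t\sum_{a\in\Omega}\ln\frac{t}{m_X(a)}.
\]
This function is monotone and submodular on $2^J$, and $f(\emptyset)=0$. We write $\rho_j(S)=f(S\cup\{j\})-f(S)$. If $H_j(C)$ denotes the entropy of $a_j$ for uniform $a\in C$, then
\begin{equation}
\label{eq:rho}
\rho_j(S)=\sum_{C\text{ cell of }S}\frac{|C|}{t}H_j(C).
\end{equation}

A \emph{plan} is a set $X\subseteq J$ with at most one sensor per location. The incidence vectors $x$ of plans are the binary points of
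$\mathcal D=\{x\in\mathbb R^J_+:\sum_{q=1}^k x_{(i,q)}\le1\text{ for all }i\}$.
The hypograph $\mathcal T_f$ consists of the pairs $(x,\eta)$ in which $x$ represents a plan $X$ and $\eta\le f(X)$. For $x\in\mathcal D$, the concave envelope $f^+(x)$ is the largest expected value of a random plan with marginals $x$. One such plan, denoted by $R_x$, chooses the sensors at different locations independently.

\begin{definition}
A \emph{relaxation} is a polyhedron $Q$ with $\mathcal T_f\subseteq Q\subseteq\mathcal D\times\mathbb R$. Its \emph{size} is the least number of inequalities in a linear system that projects onto $Q$; equations and auxiliary variables are not counted. It is a \emph{formulation} if its points with binary $x$ are exactly $\mathcal T_f$. It has \emph{gap} at most $\alpha$ if $\eta\le\alpha f^+(x)$ on $Q$. It has \emph{knapsack gap} at most $\alpha$ if
\[
\max\{\eta:(x,\eta)\in Q,\ c^\top x\le B\}\le\alpha\max\{\eta:(x,\eta)\in\mathcal T_f,\ c^\top x\le B\}
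\]
for all positive integer costs $c$ and all budgets $B\ge\max_jc_j$.
\end{definition}

Our lower bound holds for all relaxations, so it also covers mixed-integer models with additional integer variables.

\begin{remark}
\label{rem:knap}
Gap at most $\alpha$ implies knapsack gap at most $3\alpha$. Indeed, every plan splits into at most $1+2c^\top x/B$ plans within the budget. By subadditivity, $f^+(x)$ is at most three times the integer optimum whenever $c^\top x\le B$.
\end{remark}

The submodular inequalities \cite{NW81} on the ground set $J$ are the case $\gamma=1$ of
\begin{equation}
\label{eq:sub}
\eta\le f(S)+\gamma\sum_{j\in J}\rho_j(S)x_j,\qquad S\subseteq J.
\end{equation}
The monotone $k$-submodular inequality \cite{YK21} of a plan $S$ is obtained from this case by raising $\rho_j(S)$ to $\rho_j(\emptyset)$ for each $j\notin S$ whose location is occupied by $S$. The next lemma is the argument of Calinescu et al.\ \cite{CCPV07}, adapted to plans.

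\begin{lemma}
\label{lem:closure}
If $\gamma\ge1$ and a relaxation satisfies \eqref{eq:sub} for all $S\subseteq J$, then its gap is at most $\gamma e/(e-1)$.
\end{lemma}
\begin{proof}
Fix a point $(x,\eta)$ of the relaxation. Let each $j$ join a random set $S(\tau)$ at an independent exponential time of rate $x_j$. Then
\[
\frac{d}{d\tau}\E f(S(\tau))=\E\sum_jx_j\rho_j(S(\tau))\ge\eta/\gamma-\E f(S(\tau)),
\]
so $\E f(S(1))\ge(1-1/e)\eta/\gamma$. Now replace $S(1)$ by $R_x$, one location at a time. Given the set $A$ of sensors at the other locations, the expected contribution of location $i$ is at most $\sum_qx_{(i,q)}\rho_{(i,q)}(A)$ before the replacement, and equals this sum afterwards. Hence $\E f(S(1))\le\E f(R_x)\le f^+(x)$.
\end{proof}

We use the factorization theorem of Yannakakis in the following form.

\begin{lemma}[\cite{Y91,BFPS15}]
\label{lem:yan}
\begin{itemize}
\item[(i)] Let $Q$ have size $s$. Given points of $Q$ indexed by $u$ and valid inequalities for $Q$ indexed by $w$, the slack of inequality $w$ at point $u$ can be written as $\sum_{r=0}^sa_r(u)b_r(w)$ with $a_r,b_r\ge0$.
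\item[(ii)] Let $\phi_1,\dots,\phi_s$ be non-negative functions on plans. There is a relaxation of size $s+O(nk)$ that satisfies every inequality $\eta\le b_0+b^\top x$ for which $b_0+b^\top x-f(X)$ is a non-negative combination of $\phi_1,\dots,\phi_s$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), lift each point to the system of size $s$. By Farkas' lemma, the slack of a valid inequality is a non-negative combination of the constant $1$ and the $s$ slacks of the system. For (ii), require $(x,\eta',z)$ to lie in the affine hull of the points $(x,f(X),\phi_1(X),\dots,\phi_s(X))$ over all plans $X$, and impose $z\ge0$, $\eta\le\eta'$ and $x\in\mathcal D$.
\end{proof}

\section{A Compact Formulation}
\label{sect:compact}
The quantity $\ln m_X(a)$ is an ordered weighted sum of the indicators that other observations agree with $a$. We linearize it by assignment duality, as Ogryczak and \'Sliwi\'nski \cite{OS03} do for general ordered weighted sums. Let $\gamma_r=\ln(1+1/r)$ and $\delta_{ab}(x)=\sum_{j:a_j\ne b_j}x_j$. Consider the system
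\begin{subequations}
\label{eq:compact}
\begin{align}
&\eta\le\ln t-\frac1t\sum_{a\in\Omega}\Big(\sum_{b\ne a}\mu_{ab}+\sum_{r=1}^{t-1}\zeta_{ar}\Big),\\
&\mu_{ab}+\zeta_{ar}\ge\gamma_r(1-\delta_{ab}(x))\qquad\text{for all }a\ne b\text{ and }1\le r<t,\\
&\mu\ge0,\quad\zeta\ge0,\quad x\in\mathcal D.
\end{align}
\end{subequations}

\begin{proposition}
\label{prop:compact}
System \eqref{eq:compact} defines a formulation of size $O(nk+t^3)$ with gap at most $4\ln t$.
\end{proposition}
\begin{proof}
We have $\sum_{r<t}\gamma_r=\ln t$. By duality for maximum-weight bipartite matching, the largest feasible $\eta$ at $x$ is
\[
g(x)=\frac1t\sum_a\min_\sigma\sum_{b\ne a}\gamma_{\sigma(b)}\min\{1,\delta_{ab}(x)\},
\]
where $\sigma$ ranges over the bijections from $\Omega\setminus\{a\}$ to $\{1,\dots,t-1\}$. If $x$ represents a plan $X$, the minimum gives the largest weights to the $m_X(a)-1$ observations with $\delta_{ab}(x)=0$. The remaining weights sum to $\ln(t/m_X(a))$, so $g(x)=f(X)$.

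For general $x$, a uniformly random $\sigma$ gives $g(x)\le\frac{\ln t}{t(t-1)}\sum_{a\ne b}\min\{1,\delta_{ab}(x)\}$. The plan $R_x$ separates $a$ from $b$ with probability at least $1-e^{-\delta_{ab}(x)}\ge\frac12\min\{1,\delta_{ab}(x)\}$. Since $\ln(t/m)\ge1-m/t$, the value of a plan is at least $t^{-2}$ times the number of ordered pairs that it separates. Thus $g(x)\le\frac{2t\ln t}{t-1}\E f(R_x)\le4(\ln t)f^+(x)$.
\end{proof}

\section{A Lower Bound for All Linear Relaxations}
\label{sect:lower}
In our data sets, plans and cost vectors are indexed by sequences $u$ and $w$ of matrices. A random plan has nearly full entropy, and its cost is governed by the ranks of the differences $u_i-w_i$. We construct a signed weighting of the pairs $(u,w)$ under which $u$ is uniform and yet every difference appears to have low rank. The weighting is almost non-negative on every \emph{rectangle}, that is, on every product of a set of plans and a set of cost vectors. By Lemma \ref{lem:yan}(i), a small relaxation then contains a point of low cost and high objective value.

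\subsection{A signed density on low-rank matrices}
Expectations over a finite group are taken under the uniform distribution, and $z^-=\max\{-z,0\}$. The next lemma is closely related to the dual objects that Sherstov and Storozhenko \cite{SS24} construct for the communication complexity of approximating matrix rank. We give a direct proof of the version that we need.

\begin{lemma}
\label{lem:density}
Let $p\ge11$ be prime, let $D\ge1$ be an integer, and let $G$ be the additive group of matrices of a given shape over $\F_p$. There is a function $\nu:G\to\mathbb R$ that vanishes on matrices of rank above $2D$ and satisfies
\[
\E\nu=1,\qquad\E\nu^-\le2p^{-D/2},\qquad|\E[\nu\chi]|\le p^{-D^2/2}
\]
for every non-trivial character $\chi$ of $G$.
\end{lemma}
\begin{proof}
Let $g(z)=\prod_{i=1}^D(z-p^{-i})$, and let $r(z)$ be the remainder of $z^{2D}$ modulo $g$. Give real polynomials the norm $\|\sum_ia_iz^i\|=\sum_i|a_i|p^{-i/2}$. Because $\sum_{i\ge1}p^{1/2-i}\le\ln2$,
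\[
\|z^D-g\|=p^{-D/2}\Big(\prod_{i=1}^D(1+p^{1/2-i})-1\Big)\le\|z^D\|.
\]
Replacing $z^{D+i}$ by $z^i(z^D-g)$ therefore never increases the norm, and $\|r\|\le p^{-D}$. As $\deg r<D$, the absolute values of the coefficients of $r$ sum to at most $p^{-D/2}\le1/2$. Define
\[
h(z)=\frac{z^{2D}-r(z)}{1-r(1)}=\sum_{i=0}^{2D}h_iz^i.
\]
Then $h(1)=1$, $\sum_ih_i^-\le2p^{-D/2}$, and $h(p^{-i})=0$ for $1\le i\le D$. For $0\le z\le p^{-D}$, the error formula for polynomial interpolation gives $z^{2D}-r(z)=\binom{2D}{D}z_0^Dg(z)$ for some $z_0\in[0,1/p]$. For such $z$, we obtain $|h(z)|\le2(4/p)^Dp^{-D(D+1)/2}\le p^{-D^2/2}$.

Let $\nu_i$ be the density, relative to the uniform distribution, of a sum of $i$ independent matrices $ab^\top$, where $a$ and $b$ are independent uniform vectors. Set $\nu=\sum_ih_i\nu_i$. The character indexed by a matrix $A$ has mean $\Prob(Ab=0)=p^{-\rk A}$ at $ab^\top$. Its correlation with $\nu$ is thus $h(p^{-\rk A})$, and all the claims follow.
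\end{proof}

\subsection{Almost non-negative weights on rectangles}
The next proof fixes the coordinates on which a rectangle is concentrated. This idea is due to G\"o\"os et al.\ \cite{GLMWZ16} and Kothari et al.\ \cite{KMR17}, and bounded independence also underlies the lower bounds in \cite{BI26}. In our setting $\nu$ takes negative values, and we add a small correction $\Xi$ to absorb them.

\begin{lemma}
\label{lem:rect}
Let $G$ be a finite abelian group, and let $M\ge2d\ge2$ be integers. Suppose that $\nu:G\to\mathbb R$ satisfies $\E\nu=1$, $\E\nu^-\le\epsilon\le1/2$, and $|\E[\nu\chi]|\le\theta$ for all non-trivial characters $\chi$, where $0<\theta\le(12M)^{-4}$. Let $u$ be uniform on $G^M$. Let $w\in G^M$ be independent of $u$, with every $2d$ coordinates jointly uniform. Define
\[
\Psi(u,w)=\sum_{I\subseteq\{1,\dots,M\},\,|I|\le d}\ \prod_{i\in I}\big(\nu(u_i-w_i)-1\big).
\]
There is a function $\Xi(u,w)\ge0$ with $\E\Xi\le(5M)^d(d\epsilon+2M\sqrt\theta)$ such that every rectangle $R$ satisfies
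\[
\E[(\Psi+\Xi)\one_R]\ge-(5M)^d\theta^{(d+1)/4}.
\]
\end{lemma}
\begin{proof}
Put $\delta_i=\nu(u_i-w_i)-1$ and $\omega_i=1+|\delta_i|$, and write $\delta_I$ and $\omega_I$ for their products over $i\in I$. The differences $u_i-w_i$ are independent and uniform, and $\E\omega_i\le3+2\epsilon\le4$. Define
\[
\Xi_I=\Big(\prod_{i\in I}(1+\delta_i)\Big)^-+2M\sqrt\theta\,\omega_I,\qquad
\Xi^I=\sum_{I'\supseteq I,\,|I'|\le d}\Xi_{I'},\qquad\Xi=\Xi^\emptyset.
\]
The first term of $\Xi_I$ is at most $\sum_{i\in I}(1+\delta_i)^-\omega_{I\setminus\{i\}}$. Since $\sum_{|I|\le d}4^{|I|}\le(5M)^d$, the bound on $\E\Xi$ follows.

Let $\E_I$ denote expectation conditional on $(u_I,w_I)$, and let $\beta_i=(5M)^d\theta^{(d+1-i)/4}$. We prove by downward induction on $|I|\le2d$ that every rectangle $R$ satisfies
\begin{equation}
\label{eq:ind}
\E_I[(\Psi+\Xi^I)\one_R]\ge-\beta_{|I|}\,\omega_I.
\end{equation}
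The case $I=\emptyset$ is the lemma. Fix the values of $u_I$ and $w_I$. Below, $V$ ranges over the sets of at most $d$ coordinates outside $I$. We can write $\Psi=\sum_V\psi_V\delta_V$, where the constants $\psi_V=\sum_{I'\subseteq I,\,|I'|\le d-|V|}\delta_{I'}$ satisfy $|\psi_V|\le\omega_I$. In particular $\E_I|\Psi|\le(5M)^d\omega_I$, which proves \eqref{eq:ind} when $|I|>d$.

Now let $|I|\le d$. Then $\psi_\emptyset=\prod_{i\in I}(1+\delta_i)$, and for each $V$ the vectors $u_V$ and $w_V$ are conditionally independent and uniform. Write $R=A\times A'$, and let $\mu$ and $\mu'$ be the conditional probabilities of $A$ and $A'$. For $V\ne\emptyset$, call a value of $u_V$ \emph{heavy} if
\[
\Prob(u\in A\mid u_I,u_V)>\theta^{-|V|/2}\mu.
\]
By Markov's inequality, $u_V$ is heavy with conditional probability at most $\theta^{|V|/2}$. Let $A_0$ contain the points of $A$ with no heavy projection. Assign every other point of $A$ to one set $A_V$ for which its projection onto $V$ is heavy. Define $A_0'$ and $A_V'$ in the same way. Then $R$ is the disjoint union of $R_0=A_0\times A_0'$ and the rectangles $A_V\times A'$ and $A_0\times A_V'$ for $V\neq\emptyset$.

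We first treat $R_0$. For $V\ne\emptyset$, the function $\Prob(u\in A_0\mid u_I,u_V)$ of $u_V$ has mean at most $\mu$ and maximum at most $\theta^{-|V|/2}\mu$. Its $L^2$ norm is thus at most $\theta^{-|V|/4}\mu$, and the analogous bound holds for $A_0'$. As a function of $u_V-w_V$, the product $\delta_V$ has Fourier coefficients of modulus at most $\theta^{|V|}$. Parseval's identity and the Cauchy--Schwarz inequality give $|\E_I[\delta_V\one_{R_0}]|\le\theta^{|V|/2}\mu\mu'$. Since $\sum_{V\ne\emptyset}\theta^{|V|/2}\le2M\sqrt\theta$,
\begin{equation}
\label{eq:light}
\E_I[\Psi\one_{R_0}]\ge-\Xi_I\,\mu\mu'=-\E_I[\Xi_I\one_R].
\end{equation}

Next, let $R'=A_V\times A'$. We apply the induction hypothesis to $I\cup V$ when $u_V$ is heavy; otherwise $\one_{R'}=0$. Conditional on $(u_I,w_I)$, the difference $u_V-w_V$ is uniform and independent of $u_V$. Hence
\begin{equation}
\label{eq:heavy}
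\E_I[(\Psi+\Xi^{I\cup V})\one_{R'}]\ge-\theta^{|V|/2}4^{|V|}\beta_{|I|+|V|}\,\omega_I=-(4\theta^{1/4})^{|V|}\beta_{|I|}\,\omega_I.
\end{equation}
The same bound holds for $R'=A_0\times A_V'$. Finally, $\Xi^I\ge\Xi_I+\Xi^{I\cup V}$ for every $V\ne\emptyset$, and $2\sum_{j\ge1}(4M\theta^{1/4})^j\le1$. Adding \eqref{eq:light} and all the inequalities \eqref{eq:heavy} proves \eqref{eq:ind}.
\end{proof}

\subsection{The data sets}
Fix $k\ge1$, a real number $\alpha\ge1$ and an integer $d\ge1$. Let
\[
L=\lceil120\alpha\rceil,\qquad\lambda=Ld,\qquad M=3\lambda,
\]
and choose a prime $p$ with $12M<p\le24M$. We regard $1,\dots,M$ as elements of $\F_p$, and we let $G=\F_p^{\lambda\times L\lambda}$.

The observations are all pairs $(\xi,y)$ of vectors of univariate polynomials over $\F_p$, where $\xi$ has $\lambda$ entries of degree below $4d$ and $y$ has $L\lambda$ entries of degree below $2d$. There is one location for each triple $(i,U,v)\in\{1,\dots,M\}\times G\times\F_p^\lambda$. The type-1 sensor at this location reads $1$ if
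\[
\xi(i)+Uy(i)=v,
\]
and reads $0$ otherwise. Sensors of the other types always read $0$. With $\Lambda=(2L+4)d\lambda$, we have
\begin{equation}
\label{eq:sizes}
t=p^\Lambda\le n=Mp^{L\lambda^2+\lambda}\le p^{2L^3d^2}.
\end{equation}
For the rest of this section, we measure entropy with logarithms to the base $p$. This rescales $f$ and $\eta$, and it changes neither sizes nor gaps.

For $u\in G^M$, let $X_u$ be the plan that places a type-1 sensor at $(i,u_i,v)$ for all $i$ and $v$.

\begin{lemma}
\label{lem:plans}
If $u$ is uniform, then $\E f(X_u)\ge\Lambda-1\ge2\lambda^2$.
\end{lemma}
\begin{proof}
The cells of $X_u$ are the cosets of the kernel of the linear map $(\xi,y)\mapsto(\xi(i)+u_iy(i))_{i=1}^M$. Thus $f(X_u)$ is $\Lambda$ minus the dimension of this kernel. A non-zero pair with $y=0$ is never in the kernel, because $M\ge4d$. If $y\ne0$, then $y(i)\ne0$ for at least $M-2d$ values of $i$, and the pair is in the kernel with probability at most $p^{-\lambda(M-2d)}\le p^{-\Lambda}$. The expected number of non-zero kernel elements is at most one, and so is the expected dimension.
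\end{proof}

Let $\mathcal W$ be the set of sequences $w=(P(1),\dots,P(M))$, where $P$ is a polynomial of degree below $2d$ with coefficients in $G$. By interpolation, every $2d$ coordinates of a uniform $w\in\mathcal W$ are jointly uniform. For $w\in\mathcal W$, let $c^w$ assign the cost $1+\rk(U-w_i)$ to every sensor at location $(i,U,v)$.

\begin{lemma}
\label{lem:costs}
Every plan $X$ and every $w\in\mathcal W$ satisfy $f(X)\le4d\lambda+p^{-\lambda}\sum_{j\in X}c^w_j$.
\end{lemma}
\begin{proof}
Let $P$ define $w$. For a uniform observation, set $W=\xi+Py$. This vector has the same distribution as $\xi$ and is independent of $y$. Its entropy is $4d\lambda$, so it suffices to show that the reading of each sensor $j$ has conditional entropy at most $p^{-\lambda}c_j^w$ given $W$.

Consider the type-1 sensor at $(i,U,v)$, and let $r=\rk(U-w_i)$. Given $W$, the vector
\[
\xi(i)+Uy(i)=W(i)+(U-w_i)y(i)
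\]
is uniform on a coset of an $r$-dimensional subspace. This coset contains $v$ with probability $p^{r-\lambda}$. If it does, the sensor reads $1$ with probability $p^{-r}$, and its entropy is at most $p^{-r}(r+1)$. If it does not, the reading is $0$. The conditional entropy is therefore at most $p^{-\lambda}(r+1)$.
\end{proof}

\begin{theorem}
\label{thm:lower}
For every $k\ge1$, $\alpha\ge1$ and $d\ge1$, the data set above has binary readings and $t\le n$, and its monotone $k$-submodular inequalities have gap at most $e/(e-1)$. Every relaxation with knapsack gap at most $\alpha$ has size at least $n^{4d/L^3}$, where $L=\lceil120\alpha\rceil$ and
\[
\frac{4d}{L^3}\ge\frac{2}{L^{9/2}}\sqrt{\frac{\ln n}{\ln\ln n}}.
\]
The same bound holds for every relaxation with gap at most $\alpha/3$.
\end{theorem}
\begin{proof}
Only type-1 sensors affect $f$. The $k$-submodular inequalities of the plans that use only type 1 therefore include all inequalities \eqref{eq:sub} with $\gamma=1$, and Lemma \ref{lem:closure} bounds their gap.

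Let $Q$ have size $s$ and knapsack gap at most $\alpha$. Take costs $c^w$ and the budget $B=4d\lambda p^\lambda$. By Lemma \ref{lem:costs}, the integer optimum is at most $8d\lambda$. Since $Q$ contains the origin, scaling any $(x,\eta)\in Q$ by $B/(B+(c^w)^\top x)$ gives a point of $Q$ within the budget. It follows that
\[
\eta\le2\alpha\big(4d\lambda+p^{-\lambda}(c^w)^\top x\big)
\]
is valid for $Q$. Its slack at the plan $X_u$, with $\eta=f(X_u)$, is
\[
\Sigma(u,w)=2\alpha\Big(4d\lambda+\sum_{i=1}^M\big(1+\rk(u_i-w_i)\big)\Big)-f(X_u).
\]
Because $M=3\lambda$ and $4d+3\le\lambda$, we have $0\le\Sigma\le8\alpha\lambda^2$.

Let $\nu$ be given by Lemma \ref{lem:density} with $D=8d$. Apply Lemma \ref{lem:rect} with $w$ uniform on $\mathcal W$, $\epsilon=2p^{-4d}$ and $\theta=p^{-32d^2}$. Every $d$ coordinates of $w$ are jointly uniform, so $\E[\Psi\mid u]=1$. Hence $\E\Psi=1$, and Lemma \ref{lem:plans} gives $\E[\Psi f(X_u)]\ge2\lambda^2$. The differences $u_i-w_i$ are independent and uniform, so
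\[
\E[\Psi\cdot\rk(u_i-w_i)]=\E[\nu\cdot\rk]\le16d(1+\epsilon)\le17d.
\]
Combining these facts,
\[
\E[\Psi\Sigma]\le2\alpha(4d\lambda+54d\lambda)-2\lambda^2\le-\lambda^2.
\]
Moreover, $\E\Xi\le p^d(2dp^{-4d}+2Mp^{-16d^2})\le1/p\le1/(16\alpha)$. Therefore
\begin{equation}
\label{eq:negative}
\E[(\Psi+\Xi)\Sigma]\le-\lambda^2/2.
\end{equation}

By Lemma \ref{lem:yan}(i), $\Sigma$ is a sum of $s+1$ non-negative products $a_r(u)b_r(w)$. Decomposing $a_r$ and $b_r$ into level sets writes each product as a non-negative combination of indicators of rectangles, of total weight $\max a_r\cdot\max b_r\le8\alpha\lambda^2$. Lemma \ref{lem:rect} now gives
\[
\E[(\Psi+\Xi)\Sigma]\ge-(s+1)\,8\alpha\lambda^2\,p^{\,d-8d^2(d+1)}.
\]
Together with \eqref{eq:negative} and $16\alpha<p$, this yields $s\ge p^{8d^3}$, which is at least $n^{4d/L^3}$ by \eqref{eq:sizes}.

Since $p\le72\lambda\le\lambda^2\le\ln n$, relation \eqref{eq:sizes} also gives
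\begin{equation}
\label{eq:logs}
\ln n\le2L^3d^2\ln\ln n,
\end{equation}
which implies the stated bound on $4d/L^3$. The last claim follows from Remark \ref{rem:knap}.
\end{proof}

\begin{corollary}
\label{cor:poly}
Fix positive integers $k$ and $b$. For infinitely many $n$, there is a binary data set with $t\le n$ on which every relaxation of size at most $(nkt)^b$ has gap and knapsack gap $\Omega((\log n/\log\log n)^{1/9})$.
\end{corollary}
\begin{proof}
Let $\alpha$ grow, and take $d=bL^3$ in Theorem \ref{thm:lower}. Knapsack gap at most $\alpha$ then requires size $n^{4b}$, which exceeds $(nkt)^b$ once $n>k$. By \eqref{eq:logs}, $\ln n\le2b^2L^9\ln\ln n$.
\end{proof}

\begin{remark}
The problems used in the proof are monotone submodular maximization problems under one knapsack constraint, so they have a polynomial-time $(1-1/e)$-approximation algorithm \cite{S04}. The unbounded gap is a limitation of compact linear systems and does not reflect hardness of approximation.
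\end{remark}

\section{A Formulation of Quasi-polynomial Size}
\label{sect:upper}
Inequality \eqref{eq:sub} has a proof by coding: one names the cell of $S$ that contains an observation, and then names its readings one at a time. We give an approximate version of this proof in which each step inspects only a small part of the plan $X$, in the spirit of the Sherali--Adams hierarchy \cite{SA90}. Lemma \ref{lem:yan}(ii) then turns the proof into a relaxation. Our code names a reading by pointing to the first suitable item in a random list, a device familiar from rejection sampling \cite{HJMR10}.

\subsection{Local certificates}
Fix $\epsilon\in(0,1]$, and let $\ell=\lceil e^{36/\epsilon}\rceil$. Let $T$ be the least positive integer for which
\[
\tau:=\frac{(1+\ln t)(1+\ln T)}{T}\le\frac{\epsilon}{2\ell}.
\]
Then $T\ge\ell$, and $T=O(\log t\log\log t)$ for fixed $\epsilon$. We number the sensors $1,\dots,nk$.

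Choose a tuple of $\ell+1$ observations, called \emph{anchors}. Let $J_0$ be the set of sensors $j$ on which all anchors have a common reading $o_j$, and let $J_1=J\setminus J_0$. For a plan $X$ and an observation $a$, define
\[
Y=X\cap J_1,\qquad\Delta(a)=\{j\in X\cap J_0:a_j\ne o_j\},\qquad\prof(a)=\{(j,a_j):j\in Y\cup\Delta(a)\}.
\]
Two observations have the same profile exactly when they share a cell of $X$. For any set $\Pi$ of sensor--reading pairs, the function
\[
\chi_\Pi(X)=\sum_{a\in\Omega}\frac{\one[\prof(a)=\Pi]}{m_X(a)}
\]
therefore takes only the values $0$ and $1$.

A \emph{probe} asks either for a value $m_X(a)$, or for the first or last element, if any, of one of the sets $X$, $Y$, $\Delta(a)$ within a given interval of sensors. A \emph{local event} prescribes the answers to at most $8T$ probes. Let $\mathcal G$ be the cone of functions on plans generated by
\[
\one_E\qquad\text{and}\qquad\one_E\,(1-\chi_\Pi),
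\]
over all choices of anchors, all local events $E$, and all $\Pi$ with $|\Pi|<T$. These generators are non-negative. Each sensor has at most $t$ distinct readings, so there are $(nkt)^{O(T)}$ generators.

We write $\phi\preceq\psi$ if $\psi-\phi\in\mathcal G$. This relation is preserved by sums and by averages whose weights do not depend on $X$. We use repeatedly that a non-negative function belongs to $\mathcal G$ if it can be evaluated with at most $8T$ adaptively chosen probes. In particular, $x_j\in\mathcal G$.

\subsection{Encoding the observations in a cell}
Fix the anchors and a non-empty set $C\subseteq\Omega$. Let $C_{j,v}=\{b\in C:b_j=v\}$ and $p_j(v)=|C_{j,v}|/|C|$. For each non-empty $C_{j,v}$, draw a list of $T-1$ uniform elements of $C_{j,v}$, called \emph{witnesses}. All draws are independent.

For $j\in\Delta(a)$, let $\prev(a,j)$ be the last element of $\Delta(a)$ before $j$, or $0$ if there is none. Let $a\in C$ and $j\in\Delta(a)$. An observation $b\in C_{j,a_j}$ \emph{serves} $(a,j)$ if $\prev(b,j)\le\prev(a,j)$. Equivalently, $j$ is the first element of $\Delta(b)$ after $\prev(a,j)$. Let $K(a,j)$ be the position of the first witness in the list for $C_{j,a_j}$ that serves $(a,j)$, or $T$ if there is none. Call $a$ \emph{short} if
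\begin{equation}
\label{eq:short}
|Y|+\sum_{j\in\Delta(a)}K(a,j)<T,
\end{equation}
and give it the weight
\[
\pi(a)=\one[a\text{ is short}]\prod_{j\in Y}p_j(a_j)\prod_{j\in\Delta(a)}\frac{p_j(a_j)}{2K(a,j)(K(a,j)+1)}.
\]
For fixed witnesses, we can evaluate $\pi(a)$ by a \emph{scan}. The scan lists $Y$ and then $\Delta(a)$ in increasing order, and computes $K(a,j)$ for each listed $j\in\Delta(a)$. It stops when the lists end or the running total in \eqref{eq:short} reaches $T$. It uses at most $T+1$ probes for listing and $2(T-1)$ probes for witnesses, so at most $3T$ in all.

Our first lemma is a form of Kraft's inequality.

\begin{lemma}
\label{lem:kraft}
With the expectation taken over the witnesses,
\[
\E\sum_{a\in C}\frac{\pi(a)}{m_X(a)}\preceq1+\sum_{j\in J_0}(1-p_j(o_j))x_j.
\]
\end{lemma}
\begin{proof}
For $0\le s\le T$, define experiment $s$ as follows. Independently draw $v_j$ from $p_j$ for each $j\in J_1$, and draw $b^1,\dots,b^s$ uniformly from $C$. Put $j_0=0$, and let $j_i$ be the first element of $\Delta(b^i)$ after $j_{i-1}$. The experiment fails if $|Y|\ge T$ or some $j_i$ does not exist. Otherwise, it outputs
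\[
\{(j,v_j):j\in Y\}\cup\{(j_i,b^i_{j_i}):1\le i\le s\}.
\]
For fixed draws, it uses at most $2T$ probes. Hence
$G_\Pi=\sum_{s=0}^T2^{-s}\Prob(\text{experiment $s$ outputs }\Pi)$
is a non-negative combination of indicators of local events. For $s\ge1$ and every $j$, we have $\one[\text{success and }j_1=j]\preceq\one[j\in\Delta(b^1)]$. It follows that
\begin{equation}
\label{eq:mass}
\sum_{|\Pi|<T}G_\Pi\chi_\Pi\preceq\sum_\Pi G_\Pi\preceq1+\E|\Delta(b^1)|=1+\sum_{j\in J_0}(1-p_j(o_j))x_j.
\end{equation}

Now fix $a\in C$, a set $\Pi$ with $|\Pi|<T$, and an integer $m\geq1$. Let $\phi$ be the indicator that $\prof(a)=\Pi$ and $m_X(a)=m$. It can be evaluated with $T+2$ probes, so $\phi G_\Pi\in\mathcal G$. We claim that $\E[\phi\,\pi(a)]\preceq\phi G_\Pi$, and we may assume that $\phi$ is not identically zero.

Let $j_1<\dots<j_s$ be the sensors of $\Pi$ in $J_0$, and let $P=\prod_{(j,v)\in\Pi}p_j(v)$. For $\kappa\in\{1,\dots,T-1\}^s$, let $\phi_\kappa$ be the indicator that $\phi=1$ and, for every $i$, the witness in position $\kappa_i$ serves $(a,j_i)$. Then
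\[
\phi\,\one[a\text{ is short and }K(a,j_i)=\kappa_i\text{ for all }i]\preceq\phi_\kappa,
\]
since the difference is non-negative and needs at most $5T+2$ probes. Therefore
\[
\phi\,\pi(a)\preceq\sum_\kappa\frac{2^{-s}P\,\phi_\kappa}{\prod_i\kappa_i(\kappa_i+1)}.
\]
Only experiment $s$ can output $\Pi$. When $\phi=1$, it does so exactly if $v_j=a_j$ for all $j\in Y$ and each $b^i$ lies in $C_{j_i,a_{j_i}}$ and serves $(a,j_i)$. Thus $\E[2^{-s}P\phi_\kappa]=\phi G_\Pi$ for every $\kappa$. The claim follows from $\sum_{r\ge1}1/(r(r+1))=1$.

Divide the claim by $m$ and sum over $m$, $\Pi$ and $a\in C$. A short observation has a profile of size below $T$, so the left side becomes the left side of the lemma. On the right side, we add the corresponding terms $\phi G_\Pi/m\in\mathcal G$ for $a\notin C$ and obtain $\sum_{|\Pi|<T}G_\Pi\chi_\Pi$. Relation \eqref{eq:mass} completes the proof.
\end{proof}

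Let $\sigma=(1+\ln t)/T$ and $\varphi(r)=\ln(2r(r+1))+\sigma r$. The next lemma bounds the average cost of naming a witness.

\begin{lemma}
\label{lem:witness}
Let $j\in J_0$ and $v\ne o_j$, with $C_{j,v}\ne\emptyset$. If $a$ is uniform on $C_{j,v}$ and independent of the witnesses, then $\E[x_j\varphi(K(a,j))]\preceq(4+\tau)x_j$, where the left side is zero when $j\notin X$.
\end{lemma}
\begin{proof}
Let $1\le r<T$. The observation $a$ and the first $r$ witnesses are independent and identically distributed. When $j\in X$, we have $K(a,j)>r$ exactly if $a$ is the unique minimizer of $\prev(\cdot,j)$ in this list of $r+1$ observations. In a fixed list, at most one position is the unique minimizer. So $x_j$ times the number of such positions is at most $x_j$, and the difference can be evaluated with $T+1$ probes. Averaging over lists gives $\E[x_j\one[K(a,j)>r]]\preceq x_j/(r+1)$. It remains to note that $\varphi$ is increasing and
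\[
\varphi(1)+\sum_{r=1}^{T-1}\frac{\varphi(r+1)-\varphi(r)}{r+1}\le\ln4+\sum_{r\ge1}\frac{2}{r(r+1)}+\sigma(1+\ln T)\le4+\tau.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:gibbs}
For fixed witnesses and every $a\in C$,
\begin{align*}
\ln\frac{|C|}{m_X(a)}\preceq\frac{|C|\pi(a)}{m_X(a)}-1&+\sum_{j\in Y}\Big(\ln\frac1{p_j(a_j)}+\sigma\Big)\\
&+\sum_{j\in\Delta(a)}\Big(\ln\frac1{p_j(a_j)}+\varphi(K(a,j))\Big).
\end{align*}
\end{lemma}
\begin{proof}
Run the scan and probe $m_X(a)$. The possible outcomes partition the plans into events $E$ that involve at most $3T+1$ probes. It suffices to show that the difference of the two sides, multiplied by $\one_E$, belongs to $\mathcal G$.

If $a$ is short on $E$, the difference is constant on $E$. It is non-negative by $\ln z\le z-1$, applied to $z=|C|\pi(a)/m_X(a)$.

Otherwise, $\pi(a)=0$ on $E$. The terms of the sensors listed by the scan are constant on $E$ and sum to at least $\sigma T=1+\ln t\ge1+\ln(|C|/m_X(a))$. The term of any other sensor, multiplied by $\one_E$, is non-negative and can be evaluated with at most $T+1$ further probes. Each such product belongs to $\mathcal G$.
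\end{proof}

\begin{theorem}
\label{thm:upper}
Fix $\epsilon\in(0,1]$. Every data set admits a formulation of size $(nkt)^{O(\log t\log\log t)}$ that satisfies \eqref{eq:sub} with $\gamma=1+\epsilon$ for all $S\subseteq J$. It therefore satisfies every monotone $k$-submodular inequality with the coefficients of $x$ multiplied by $1+\epsilon$, and its gap is at most $(1+\epsilon)e/(e-1)$.
\end{theorem}
\begin{proof}
Fix a non-empty $C\subseteq\Omega$ and the anchors. Average Lemma \ref{lem:gibbs} over $a\in C$ and over the witnesses. Lemmas \ref{lem:kraft} and \ref{lem:witness} give
\begin{equation}
\label{eq:cell}
\frac1{|C|}\sum_{a\in C}\ln\frac{|C|}{m_X(a)}\preceq\sum_{j\in J}H_j(C)x_j+\sigma\sum_{j\in J_1}x_j+(5+\tau)\sum_{j\in J_0}(1-p_j(o_j))x_j.
\end{equation}
Next, average over anchors drawn independently and uniformly from $C$. We use the inequality $\sum_vp_j(v)(1-p_j(v))\le H_j(C)$. By a union bound, $\Prob(j\in J_1)\le\ell H_j(C)$. The second term of \eqref{eq:cell} thus adds at most $\sigma\ell H_j(C)\le\epsilon H_j(C)/2$ to the coefficient of $x_j$.

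The third term adds $(5+\tau)\sum_vp_j(v)^{\ell+1}(1-p_j(v))$. Readings with $p_j(v)\le1-\ell^{-1/2}$ contribute at most $e^{-\sqrt\ell}H_j(C)$ to the sum over $v$. At most one reading $v$ has a larger probability. If it exists, all other readings have probability below $\ell^{-1/2}$, so $H_j(C)\ge\frac12(1-p_j(v))\ln\ell$. The third term therefore adds at most
\[
6\Big(e^{-\sqrt\ell}+\frac2{\ln\ell}\Big)H_j(C)\le\frac{18}{\ln\ell}H_j(C)\le\frac\epsilon2H_j(C).
\]
After adding $\ln(t/|C|)$ to both sides, we obtain
\[
\frac1{|C|}\sum_{a\in C}\ln\frac{t}{m_X(a)}\preceq\ln\frac t{|C|}+(1+\epsilon)\sum_{j\in J}H_j(C)x_j.
\]
Multiply by $|C|/t$ and sum over the cells of $S$. By \eqref{eq:rho},
\[
f(X)\preceq f(S)+(1+\epsilon)\sum_{j\in J}\rho_j(S)x_j.
\]
The cone $\mathcal G$ does not depend on $S$. Lemma \ref{lem:yan}(ii) thus gives one relaxation of size $(nkt)^{O(T)}$ that satisfies all these inequalities. Its intersection with the formulation of Proposition \ref{prop:compact} is a formulation, and Lemma \ref{lem:closure} bounds its gap.
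\end{proof}

\section{Concluding Remarks}
\label{sect:conclusion}
For empirical entropy, exponentially many inequalities are not needed for exactness, and quasi-polynomially many reproduce their strength up to a factor $1+\epsilon$. Polynomially many cannot reproduce it up to any constant factor. This gives a worst-case reason to generate inequalities on demand, as Yu and K\"u\c{c}\"ukyavuz do, even though a compact model exists. Our results are asymptotic, and we have not tested the formulations computationally.

The exponents remain open. The logarithm of the size needed for a constant gap lies between the powers $3/2$ and $2$ of $\log(nkt)$, and the best gap at polynomial size lies between the powers $1/9$ and $1$, in both cases up to lower-order factors. We also do not know whether a semidefinite relaxation of polynomial size can achieve a constant gap.

\end{document}
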